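# Which Prediction Errors Matter in Optimistic Online Caching? A Characterization of Finite-State Error Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic caching policies have regret $O(\sqrt{kL})$, where $k$ is the cache size and $L$ is the squared error of a request predictor. We determine which other notions of error can take the place of $L$, among all those that a finite automaton computes from the requests and from predictions in a finite alphabet. We consider a fractional cache holding at most half of the catalog, with unit miss costs and bounded request counts per batch.

When the error is computed file by file, a linear program on two files determines the best coefficient of $\sqrt{kL}$ within a factor of 64. One policy attains this guarantee for all measures at once, with an additive term that depends on the measure but not on the horizon $T$. When the error is computed from all files jointly, either regret $O(1+\sqrt L)$ is achievable, or every policy has regret $\Omega(\sqrt T)$ on some sequences of bounded error.

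The same method replaces the squared error by the smallest eigenvalue of the $\tau\times\tau$ autocorrelation matrix of the errors, up to a horizon-independent additive term, if predictions are available $\tau-1$ slots ahead. It also shows that batching does not affect the order of the leading regret term if each request is independently delayed by one slot with probability $1/2$.

## 1. Introduction

Online learning provides caching policies that perform almost as well as the best static cache on every request sequence [2, 3, 4]. *Optimistic* policies also receive predictions of unknown quality, and their regret decreases with the prediction error [5, 6].

Faticanti and Neglia [1] studied optimistic policies that update the cache once per batch of requests. They bounded the regret of Optimistic Bipartite Caching (OBC) by $2\sqrt{2kL}$, where $L$ is the squared error of the predicted batches, and examined how to select the batch size.

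Their analysis points to a broader question. The same predictions have a different error at each batch size, because mistakes can cancel within a batch, and each of these errors controls the regret of some policy. So the squared error at a given time scale is only one of many valid ways to judge a predictor. What are all the valid ways? Must the operator choose among them in advance?

We answer both questions for error measures computed by finite automata. Throughout, there are $N$ files, the capacity is $k\le N/2$, miss costs are unitary, and a batch contains at most $h$ requests per file. We write $\Lambda=\ln(eN/k)$. Our contributions are the following.

*1)* We associate an index $\kappa\in[0,\infty]$ with each finite-state per-file error measure over a finite prediction alphabet. A single policy has regret at most $18\sqrt{2\kappa kL}+O(k\Lambda)$ for every measure of finite index, where the hidden constant depends on the measure. No policy, even one designed for that measure, can reduce the coefficient of $\sqrt{kL}$ below $\sqrt{\kappa/(2\pi)}$ (Theorem 5.2).

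*2)* We classify finite-state measures that examine all files jointly. In particular, under any finite-state constraint on requests and predictions, the minimax regret is either bounded above or $\Theta(\sqrt T)$ (Theorem 5.3).

*3)* For numerical predictions available $\tau-1$ slots ahead, we obtain regret $36\sqrt{k\lambda_{\min}}+O(k\Lambda h^2\tau^2)$. Here $\lambda_{\min}$ is the smallest eigenvalue of the error autocorrelation matrix, whereas the bound of OBC depends on a diagonal entry. For long horizons we match the leading term up to a constant, provided that $\lambda_{\min}/T$ is fixed in $(0,kh^2/2]$ (Theorem 5.4).

*4)* If each of $n$ adversarial requests is independently delayed by one slot with probability $1/2$, the expected regret is $O(\sqrt{kn}+k\Lambda h^2)$ without any predictor. Without the delays it can be $\Omega(\sqrt{khn})$ (Theorem 5.5).

Section 2 discusses related work and Section 3 formulates the problem. Section 4 presents the policy, Section 5 contains the results and their proofs, and Section 6 concludes.

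## 2. Related Work

With one update per request, the minimax regret of caching over $n$ requests is $\Theta(\sqrt{kn})$ [2, 3]. Si Salem et al. [4] introduced the model with bounded request multiplicities. Optimistic learning [7, 8] was applied to caching by Mhaisen et al. [5, 6] and to batched requests in [1]. The lower bound in [6] shows that $\sqrt{kL}$ is optimal as a function of the squared error alone. Our lower bounds use the same principle of making several cache states equally good in expectation.

Rakhlin et al. [9] bounded the regret against constrained adversaries. Foster et al. [10, 11] connected achievable adaptive regret bounds with martingale inequalities, and their Burkholder method is the closest general framework to ours. In the supervised setting of [11], the forecaster can minimize the conditional expected loss without constraints, so the loss derivatives become martingale differences. A cache must remain in a polytope, and its conditional gradients need not vanish. Moreover, the algorithm of [11] is built for a given bound, whereas our per-file policy serves all measures simultaneously. The duality in Lemma 3 is a finite-state form of the known equivalence between martingale inequalities and pathwise inequalities [11, 12].

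Cevher et al. [13] introduced alternating regret, which corresponds to loss sequences of the form $\mathbf a_t+\mathbf a_{t-1}$. Zhang [14] proved that it is $\Theta(\log N)$ for $N$ experts, by correcting exponential weights to cancel their local variance term. We use the same cancellation principle. That work treats one constraint with an explicit correction. We characterize the finite-state constraints and error measures for which a correction exists, and in the per-file case we learn it online.

Adding a learned correction to a base algorithm also appears in Cutkosky [15], and signed sums of gradients are used by ZigZag [16].

## 3. System Description and Problem Formulation

### 3.1. System Model

**Cache State.** The catalog has $N$ files of equal size, and the capacity $k$ is an integer with $1\le k\le N/2$. Cache states belong to
$$\mathcal X=\Big\{\mathbf x\in[0,1]^N:\sum_i x_i=k\Big\}.$$
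Its vertex set is $\mathcal V=\mathcal X\cap\{0,1\}^N$. Sampling $k$ files with marginals $\mathbf x$, as in [6], gives a whole-file policy with the same expected cost on every fixed sequence.

**Requests and Predictions.** In slot $t$ the policy receives predictions $\mathbf p_t\in\Pi^N$ and selects $\mathbf x_t\in\mathcal X$. It then serves a batch $\mathbf r_t\in\{0,\dots,h\}^N$ at cost $\sum_i r_{t,i}(1-x_{t,i})$. The symbols in $\Pi$ have no prescribed meaning. The alphabet $\Pi$ is finite, except in Sections 4.2 and 5.4.

**Error Measures.** An error measure is a deterministic finite automaton. A transition $e=(z,p,r)$ reads a prediction $p$ and requests $r$ in state $z$, moves to a state $z^+$, and outputs a real number $\ell(e)\ge0$. We consider two kinds.

* A *per-file measure* reads inputs in $\Pi\times\{0,\dots,h\}$, all of which are allowed. Each file runs its own copy. We assume that idle files need not cause errors: for some symbol $p_0$, the constant input $(p_0,0)$ produces only zeros.
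* A *joint measure* reads $(\mathbf p_t,\mathbf r_t)$. Some transitions may be absent, and only sequences that use existing transitions are admissible.

In both cases $L_T$ is the total output during the first $T$ slots. Per-file measures include the squared error at any fixed batch size and all nonnegative sliding-window errors that vanish on idle files.

### 3.2. Online Caching Problem

The regret on a given sequence is
$$R_T=\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\langle\mathbf r_t,\mathbf x-\mathbf x_t\rangle .$$
Our policies are deterministic. Our lower bounds also apply to the expected regret of randomized policies. We want to know when $R_T$ can be bounded by a multiple of $\sqrt{L_T}$, and with which coefficient. The answer uses the following notions.

**Flows.** Discard the unreachable states of an automaton. A *flow* $\nu$ assigns nonnegative weights to its transitions, so that inflow equals outflow at each state. For a function $f$ on transitions, let
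$$\nu[f]=\sum_e\nu(e)f(e),\qquad \nu_{z,p}[f]=\sum_r\nu(z,p,r)f(z,p,r).$$

**Fair Flows.** For a per-file measure, consider the product of two copies of the automaton. Its error $\ell$ is the sum of the two errors, and $y$ denotes the first request count minus the second. A flow on this product is *fair* if $\nu_{z,p}[y]=0$ for all $(z,p)$. Thus neither file is ever expected to be more popular than the other.

For a joint measure, choose $\mathbf v,\mathbf v'\in\mathcal V$ and put $y=\langle\mathbf r,\mathbf v-\mathbf v'\rangle$. A flow is *fair for* $(\mathbf v,\mathbf v')$ if, for all $(z,p)$, both vertices maximize $\langle\nu_{z,p}[\mathbf r],\cdot\rangle$ over $\mathcal X$.

**Index.** The index of a measure is
$$\kappa=\sup_{\nu\text{ fair}}\frac{\nu[y^2]}{\nu[\ell]},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. For joint measures, the supremum also ranges over pairs of vertices. The index is computed by linear programming: maximize $\nu[y^2]$ over fair flows with $\nu[\ell]\le1$.

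For example, the per-file squared error has $\kappa\le2$. Indeed, if $p,p'$ are the two predicted counts, fairness gives $\nu[y^2]\le\nu[(y-p+p')^2]\le2\nu[\ell]$.

## 4. Optimistic Caching

Our policy, *Pairwise Optimistic Caching* (POC), starts from a Follow-The-Regularized-Leader (FTRL) state that ignores predictions. It then transfers small amounts of cache space between pairs of files, and learns how to choose these transfers.

For a scale $\sigma>0$, let $A=\sigma/\Lambda$ and
$$\psi(\mathbf x)=\frac\sigma2\|\mathbf x\|^2+A\sum_i\big[x_i\ln x_i+(1-x_i)\ln(1-x_i)\big].$$
The Euclidean part keeps $N$ out of the leading regret term, and the entropic part leaves room for the transfers. Define
$$\Phi(\boldsymbol\theta)=\max_{\mathbf x\in\mathcal X}\{\langle\boldsymbol\theta,\mathbf x\rangle-\psi(\mathbf x)\},$$
with maximizer $\bar{\mathbf x}(\boldsymbol\theta)\in(0,1)^N$. At this maximizer, put
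$$m_i=\bar x_i(1-\bar x_i),\qquad d_i=\frac{m_i}{\sigma m_i+A},\qquad D=\sum_i d_i,\qquad c^{ij}=\frac{d_id_j}{D}.$$
These definitions imply
$$\sum_{j\ne i}c^{ij}\le d_i\le\min\Big\{\frac1\sigma,\frac{m_i}A\Big\},\qquad \sum_{i<j}c^{ij}\le\frac D2\le\frac k{2A}.\tag{1}$$

For each pair $i<j$, POC uses a feature vector $\boldsymbol\phi_t^{ij}$ of norm at most one in a Hilbert space. It must be known before $\mathbf r_t$ arrives. We write $y_t^{ij}=r_{t,i}-r_{t,j}$.

**Algorithm 1: Pairwise Optimistic Caching**

Start the first epoch with $\sigma=2\Lambda h$, $\boldsymbol\theta=\mathbf 0$ and $\mathbf u_1=\mathbf 0$. For $t=1,2,\dots$:

1. Receive $\mathbf p_t$. Compute the features and $c_t^{ij}=c^{ij}(\boldsymbol\theta)$.
2. Select $\mathbf x_t=\bar{\mathbf x}(\boldsymbol\theta)+\sum_{i<j}c_t^{ij}\langle\mathbf u_t,\boldsymbol\phi_t^{ij}\rangle(\mathbf e_i-\mathbf e_j)$.
3. Serve $\mathbf r_t$, add it to $\boldsymbol\theta$, and compute $\mathbf g_t=\sum_{i<j}c_t^{ij}y_t^{ij}\boldsymbol\phi_t^{ij}$.
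4. Let $\mathbf u_{t+1}$ be the projection of $\mathbf u_t+(4A/k)\mathbf g_t$ onto the ball of radius $A$.
5. If the regret over the current epoch exceeds $4k\sigma$, start a new epoch: double $\sigma$ and reset $\boldsymbol\theta$ and $\mathbf u_{t+1}$ to zero.

The transfers preserve total occupancy. By (1), they change coordinate $i$ by at most $Ad_i\le\bar x_i(1-\bar x_i)$. Hence $\mathbf x_t\in\mathcal X$.

### 4.1. Universal Features

Ignoring their outputs, there are countably many finite automata over $\Pi\times\{0,\dots,h\}$. Number them $1,2,\dots$, and let $z^n_{t,i}$ be the state of automaton $n$ for file $i$ before slot $t$. For each $n\le t$, the vector $\boldsymbol\phi_t^{ij}$ has value $2^{-n/2}$ at the coordinate
$$(n,z^n_{t,i},z^n_{t,j},p_{t,i},p_{t,j}).$$
All other coordinates are zero. The computation per slot is finite, but it grows with $t$.

### 4.2. Lag Features

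Suppose that a numerical prediction $\tilde{\mathbf r}_t\in[0,h]^N$ is issued once for each slot, and that predictions up to $\tilde{\mathbf r}_{t+\tau-1}$ are known when $\mathbf x_t$ is selected. The choice $\tilde{\mathbf r}_t=\mathbf 0$ covers the absence of a predictor. Set requests and predictions to zero for $t\le0$.

With $\tilde y_t^{ij}=\tilde r_{t,i}-\tilde r_{t,j}$, define
$$\zeta^{ij}_{t,n}=\tilde y^{ij}_{t-n}-y^{ij}_{t-n}\mathbb 1\{n\ge1\},\qquad \boldsymbol\phi_t^{ij}=\frac{(\zeta^{ij}_{t,n})_{|n|<\tau}}{2h\sqrt{2\tau}} .$$

These features are differences of per-file vectors. For any numbers $\xi_i$, coordinate $i$ of $\sum_{i<j}c^{ij}(\xi_i-\xi_j)(\mathbf e_i-\mathbf e_j)$ equals $d_i(\xi_i-\sum_jd_j\xi_j/D)$. The transfers and $\mathbf g_t$ therefore cost $O(N\tau)$ operations per slot, in addition to the FTRL update.

## 5. Performance Analysis

### 5.1. Regret Bound of POC

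We first show that one quantity controls both the FTRL regret and the movement of the weights $c^{ij}$.

**Lemma 1.** *Let $A\ge2h$, $\mathbf r\in\{0,\dots,h\}^N$ and $q=\sum_{i<j}c^{ij}(\boldsymbol\theta)(r_i-r_j)^2$. Then*
$$\Phi(\boldsymbol\theta+\mathbf r)-\Phi(\boldsymbol\theta)\le\langle\mathbf r,\bar{\mathbf x}(\boldsymbol\theta)\rangle+q,\qquad \sum_{i<j}\big|c^{ij}(\boldsymbol\theta+\mathbf r)-c^{ij}(\boldsymbol\theta)\big|\le\frac{6q}A .$$

*Proof.* We have $\nabla\Phi=\bar{\mathbf x}$, and the optimality conditions are
$$\sigma\bar x_i+A\ln\frac{\bar x_i}{1-\bar x_i}=\theta_i-\lambda,\qquad \sum_i\bar x_i=k.$$
Differentiate along $\boldsymbol\theta+s\mathbf r$, $s\in[0,1]$. This gives $\dot{\bar x}_i=d_i(r_i-\bar r)$, where $\bar r=\sum_jd_jr_j/D$. The second derivative of $\Phi$ along the segment is therefore
$$q(s)=\sum_id_i(r_i-\bar r)^2=\min_{a\in\mathbb R}\sum_id_i(r_i-a)^2=\sum_{i<j}c^{ij}(r_i-r_j)^2 .$$
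Moreover,
$$\frac{|\dot d_i|}{d_i}\le\frac{|\dot m_i|}{m_i}\le\frac{|\dot{\bar x}_i|}{m_i}\le\frac{|r_i-\bar r|}A\le\frac12 .$$
Thus $d_i(s)\le2d_i(0)$, and the expression as a minimum gives $q(s)\le2q$. Taylor's formula proves the first claim.

Differentiating $c^{ij}=d_id_j/D$ gives
$$\sum_{i<j}|\dot c^{ij}|\le\sum_i|\dot d_i|+\frac{|\dot D|}2\le\frac3{2A}\sum_id_i|r_i-\bar r|\le\frac3A\sum_{i<j}c^{ij}|r_i-r_j| .$$
Request counts are integers, so $|r_i-r_j|\le(r_i-r_j)^2$. The last expression is then at most $3q(s)/A\le6q/A$. Integrating proves the second claim. ∎

**Lemma 2.** *Suppose that $B\ge0$ and $\sum_{t\in I}X_t\le B$ for every interval $I\subseteq\{1,\dots,n\}$. For all $c_1,\dots,c_n\ge0$,*
$$\sum_{t=1}^n c_tX_t\le B\Big(c_1+\sum_{t<n}|c_{t+1}-c_t|\Big).$$

*Proof.* The left side equals $\int_0^\infty\sum_{t:c_t>a}X_t\,da$. Each maximal interval of $\{t:c_t>a\}$ contributes at most $B$ to the integrand. Such an interval starts at $1$ when $a<c_1$, and at $t+1$ when $c_t\le a<c_{t+1}$. Integrating the number of intervals gives the claim. ∎

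A *certificate* for the first $T$ slots consists of a vector $\mathbf u^\star$, a number $B\ge0$ and charges $\varepsilon_{t,i}\ge0$ such that
$$\sum_{t\in I}\Big[(y_t^{ij})^2-y_t^{ij}\langle\mathbf u^\star,\boldsymbol\phi_t^{ij}\rangle-\varepsilon_{t,i}-\varepsilon_{t,j}\Big]\le B\tag{2}$$
for all $i<j$ and all intervals $I\subseteq\{1,\dots,T\}$. It says that the fluctuations between two files are paid for by a fixed transfer rule together with the charges. The certificate may be chosen in hindsight.

**Theorem 5.1.** *For every certificate, with $\mathcal E_T=\sum_{t\le T}\sum_i\varepsilon_{t,i}$, POC satisfies*
$$R_T\le18\sqrt{2k\,\mathcal E_T}+216\,k\Lambda\max\{h,\|\mathbf u^\star\|,B\}.$$

*Proof.* Let
$$\sigma^\star=\max\big\{\sqrt{2\mathcal E_T/k},\ 4\Lambda\|\mathbf u^\star\|,\ 12\Lambda B\big\}.$$
Consider an initial segment, ending by slot $T$, of an epoch with $\sigma\ge\sigma^\star$. Let $R$ be its regret. With sums over this segment, put
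$$q_t=\sum_{i<j}c_t^{ij}(y_t^{ij})^2,\qquad Q=\sum_tq_t,\qquad G=\sum_t\langle\mathbf u^\star,\mathbf g_t\rangle .$$

On $\mathcal X$ we have $\|\mathbf x\|^2\le k$, $-\sum_ix_i\ln x_i\le k\ln(N/k)$ and $-(1-x_i)\ln(1-x_i)\le x_i$. Hence $-k\sigma\le\psi\le k\sigma/2$. The transfers add $\langle\mathbf u_t,\mathbf g_t\rangle$ to the hits in slot $t$. Summing the first inequality of Lemma 1 gives
$$R\le\tfrac32k\sigma+Q-\sum_t\langle\mathbf u_t,\mathbf g_t\rangle.\tag{3}$$

Projected gradient ascent from zero with step $\gamma$ satisfies
$$\sum_t\langle\mathbf u-\mathbf u_t,\mathbf g_t\rangle\le\frac{\|\mathbf u\|^2}{2\gamma}+\frac\gamma2\sum_t\|\mathbf g_t\|^2$$
for every feasible $\mathbf u$ [17]. The vector $4\mathbf u^\star$ is feasible. Cauchy–Schwarz and (1) give $\|\mathbf g_t\|^2\le kq_t/(2A)$. With $\gamma=4A/k$, we obtain
$$4G-\sum_t\langle\mathbf u_t,\mathbf g_t\rangle\le\frac{kA}8+Q.\tag{4}$$

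Apply Lemma 2 to (2) with weights $c_t^{ij}$, and sum over pairs. By (1), the second inequality of Lemma 1 and $A\ge12B$,
$$Q-G-\frac{\mathcal E_T}\sigma\le B\Big(\frac k{2A}+\frac{6Q}A\Big)\le\frac k{24}+\frac Q2 .$$
Thus $2Q-4G\le4\mathcal E_T/\sigma+k/6$. Combining this with (3) and (4), and using $A\le\sigma$ and $\sigma\ge2$, yields
$$R\le\tfrac32k\sigma+\frac{kA}8+\frac k6+\frac{4\mathcal E_T}\sigma\le2k\sigma+\frac{4\mathcal E_T}\sigma\le4k\sigma .$$

Such an epoch does not end during the first $T$ slots. The largest scale used is therefore at most $\max\{2\Lambda h,2\sigma^\star\}$.

One slot increases the regret by at most $kh$, so every epoch has regret at most $4k\sigma+kh\le\frac92k\sigma$. The total regret is at most the sum of the epoch regrets. Since scales double, $R_T\le9k\max\{2\Lambda h,2\sigma^\star\}$, which implies the claim. ∎

### 5.2. Per-File Error Measures

For both kinds of measure, fairness has the form $\nu_{z,p}[f]\le0$ for all $(z,p)$ and all $f$ in a finite set $\mathcal T$. For per-file measures, $\mathcal T=\{y,-y\}$ on the product automaton. For joint measures,
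$$\mathcal T=\{\langle\mathbf r,\mathbf w-\mathbf v\rangle,\ \langle\mathbf r,\mathbf w-\mathbf v'\rangle:\mathbf w\in\mathcal V\},$$
which also contains $y$ and $-y$. For joint measures, part (a) below holds for every pair $(\mathbf v,\mathbf v')$, and part (b) holds for some pair.

**Lemma 3.** *(a) If $\kappa<\infty$, there are numbers $\mu_f(z,p)\ge0$ and $U(z)$ such that every transition $e=(z,p,r)$ satisfies*
$$y(e)^2\le\kappa\,\ell(e)+\sum_{f\in\mathcal T}\mu_f(z,p)f(e)+U(z)-U(z^+).\tag{5}$$

*(b) If $\kappa>0$, the index is attained by a fair flow $\nu$ of total mass one with $\nu[y^2]>0$. There is also a random input sequence whose transitions $e_t$, after a deterministic prefix, lie in the support of $\nu$ and satisfy $\mathbb E[f(e_t)\mid\mathcal H_t]\le0$ for all $f\in\mathcal T$. Here $\mathcal H_t$ is generated by the earlier inputs and the prediction for slot $t$. Moreover,*
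$$\mathbb E\sum_{t\le T}\ell(e_t)=\nu[\ell]\,T+o(T),\qquad \mathbb E\Big|\sum_{t\le T}y(e_t)\Big|\ge(1-o(1))\sqrt{\frac{2\nu[y^2]\,T}\pi}.\tag{6}$$

*Proof.* (a) Fair flows form a polyhedral cone on which $\nu[y^2-\kappa\ell]\le0$. Farkas' lemma gives (5), with multipliers $\mu_f(z,p)$ for the fairness inequalities and $U(z)$ for the conservation equations.

(b) The cone is finitely generated. The restriction of a fair flow to a connected component of its support is again a fair flow, so we may take generators with connected supports. These supports are strongly connected, because a flow is a sum of cycles. A ratio of sums is at most the largest ratio of the summands. Hence some generator $\nu$ attains $\kappa$, and we normalize it.

Use a fixed prefix to reach its support. Afterwards, choose each transition out of the current state with probability proportional to $\nu$. Fairness gives the conditional inequalities. In particular, the $y(e_t)$ are martingale differences after the prefix.

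The transitions form an irreducible finite Markov chain with stationary law $\nu$. The ergodic theorem gives the first part of (6). It also shows that the averaged conditional variances of $y(e_t)$ converge almost surely to $\nu[y^2]$.

We now use the martingale central limit theorem [18, Ch. 3]: if uniformly bounded martingale differences have averaged conditional variances converging in probability to a constant $v$, then their sum divided by $\sqrt T$ converges in law to $\mathcal N(0,v)$. The first absolute moment is lower semicontinuous under convergence in law, which proves the second part of (6). ∎

**Theorem 5.2.** *Fix $h$ and a finite alphabet $\Pi$.*

*(i) POC with universal features satisfies, on every sequence and for every per-file measure with $\kappa<\infty$,*
$$R_T\le18\sqrt{2\kappa\,kL_T}+C_\ell\,k\Lambda ,$$
*where $C_\ell$ depends on the measure but not on $N$, $k$ or $T$.*

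*(ii) Fix a per-file measure, $N$ and $k$. If a policy guarantees $R_T\le C\sqrt{kL_T}+o(\sqrt T)$ uniformly over sequences, with $C\ge0$, then $C\ge\sqrt{\kappa/(2\pi)}$. If $\kappa=\infty$, every policy has regret $\Omega(\sqrt T)$ on some sequences with $L_T=O(1)$.*

*Proof.* (i) Suppose that the measure uses automaton $n$. Apply Lemma 3(a) and put $\mu=\mu_y-\mu_{-y}$. Let $\mathbf u^\star$ equal $2^{n/2}\mu$ on the coordinates of automaton $n$ with a reachable pair of states, and zero elsewhere. Let $\varepsilon_{t,i}$ be $\kappa$ times the error of file $i$ in slot $t$.

For $t\ge n$, inequality (5) bounds the summand of (2) by $U(z_t)-U(z_{t+1})$, where $z_t=(z^n_{t,i},z^n_{t,j})$. For $t<n$ the summand is at most $h^2$. We obtain a certificate with
$$B=\max U-\min U+nh^2,\qquad \mathcal E_T=\kappa L_T.$$
Neither $B$ nor $\mathbf u^\star$ depends on $N$, $k$ or $T$. Theorem 5.1 gives the claim.

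(ii) We may assume $\kappa>0$. Lemma 3(b) provides inputs for two files, with request counts $a_t$ and $a_t'$. Give the first input to $k$ files and the second to another $k$ files. All remaining files receive $(p_0,0)$.

After the prefix, the $2k$ active files have equal conditional mean requests. Thus the expected hits of any policy in slot $t$ are at most $\frac k2\mathbb E[a_t+a_t']$. Storing the better group gives
$$\frac k2\sum_t(a_t+a_t')+\frac k2\Big|\sum_t(a_t-a_t')\Big|$$
hits. By (6),
$$\mathbb ER_T\ge(1-o(1))\,k\sqrt{\frac{\nu[y^2]\,T}{2\pi}},\qquad \mathbb EL_T=k\,\nu[\ell]\,T+o(T).$$
Taking expectations in the assumed guarantee and applying Jensen's inequality yields $C^2\nu[\ell]\ge\nu[y^2]/(2\pi)$. If $\kappa=\infty$, then $\nu[\ell]=0$, so no error occurs after the prefix. ∎

Since $18\sqrt2\cdot\sqrt{2\pi}<64$, we obtain the following.

**Corollary 1.** *Suppose that, for a per-file measure, some policy guarantees $C\sqrt{kL_T}+o(\sqrt T)$ for one catalog size and one capacity. Then POC with universal features guarantees $64C\sqrt{kL_T}+C_\ell k\Lambda$ for all $N$ and $k\le N/2$.*

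At the level of the leading term, the operator therefore need not choose how predictions are interpreted or at which time scale they are judged.

### 5.3. Joint Error Measures

Joint measures can express relations between files, such as a fixed batch size or a predicted ranking. The index still decides whether an optimistic guarantee exists. The policy below depends on the measure and maintains $\binom Nk$ weights.

**Theorem 5.3.** *Fix $N$, $k$ and a joint measure.*

*(i) If $\kappa<\infty$, some policy has $R_T\le14\sqrt{\kappa\,k\Lambda L_T}+O(1)$ on all admissible sequences. Any uniform guarantee $C\sqrt{L_T}+o(\sqrt T)$ with $C\ge0$ requires $C\ge\sqrt{\kappa/(2\pi)}$.*

*(ii) If $\kappa=\infty$, every policy has regret $\Omega(\sqrt T)$ on some admissible sequences with $L_T=O(1)$.*

*Proof.* For the lower bounds, assume $\kappa>0$ and use the sequence of Lemma 3(b). After the prefix, both $\mathbf v$ and $\mathbf v'$ maximize the conditional expected hits. Hence $\mathbb ER_T\ge\frac12\mathbb E|\sum_ty(e_t)|-O(1)$, and we conclude as in Theorem 5.2(ii).

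Now let $\kappa<\infty$. For each ordered pair of vertices, the sum over $\mathcal T$ in (5) equals $\langle\mathbf r_t,\boldsymbol\beta_t^{\mathbf v\mathbf v'}\rangle$, where
$$\boldsymbol\beta_t^{\mathbf v\mathbf v'}=\sum_{\mathbf w\in\mathcal V}\big[\mu_{\mathbf w}(\mathbf w-\mathbf v)+\mu'_{\mathbf w}(\mathbf w-\mathbf v')\big].$$
The coefficients are nonnegative and are known before $\mathbf r_t$ arrives. Let $K$ bound $\sum_{\mathbf w}\mu_{\mathbf w}$, $\sum_{\mathbf w}\mu'_{\mathbf w}$ and $\max U-\min U$ over all pairs, states and predictions.

In an epoch with parameter $b\ge b_0=\max\{2kh,8K\}$, let $\boldsymbol\theta_t$ be the sum of the earlier requests of the epoch. Put $P_t(\mathbf v)\propto e^{\langle\boldsymbol\theta_t,\mathbf v\rangle/b}$ and select
$$\mathbf x_t=\sum_{\mathbf v,\mathbf v'}P_t(\mathbf v)P_t(\mathbf v')\Big[\frac{\mathbf v+\mathbf v'}2+\frac1b\boldsymbol\beta_t^{\mathbf v\mathbf v'}\Big].$$
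Each bracket is a convex combination of vertices, because $b\ge2K$.

Let $q_t$ be the mean of $y^2=\langle\mathbf r_t,\mathbf v-\mathbf v'\rangle^2$ under $P_t\otimes P_t$. It is twice the variance of $\langle\mathbf r_t,\mathbf v\rangle$ under $P_t$. Along $\boldsymbol\theta_t+s\mathbf r_t$, $s\in[0,1]$, each probability grows by a factor of at most $e^{kh/b}\le2$. The variance therefore stays below $q_t$.

This has two consequences. First, the Taylor remainder of $b\ln\sum_{\mathbf v}e^{\langle\boldsymbol\theta,\mathbf v\rangle/b}$ along the segment is at most $q_t/(2b)$. Second, since $y$ is an integer,
$$\|\dot P\|_1\le\frac1b\mathbb E_{P\otimes P}|y|\le\frac1b\mathbb E_{P\otimes P}\,y^2\le\frac{2q_t}b .$$
So $P\otimes P$ moves by at most $4q_t/b$ in $\ell_1$ norm.

On an initial segment of the epoch, let $Q=\sum_tq_t$, and let $G$ be the sum over $t$ of the mean of $\langle\mathbf r_t,\boldsymbol\beta_t^{\mathbf v\mathbf v'}\rangle$ under $P_t\otimes P_t$. Lemma 2 and (5) give
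$$Q\le\kappa L_T+G+K(1+4Q/b),$$
and hence $Q/2-G\le\kappa L_T+K$. Since $\ln|\mathcal V|\le k\Lambda$, the regret of the segment is at most
$$bk\Lambda+\frac{Q/2-G}b\le bk\Lambda+\frac{\kappa L_T}b+\frac18 .$$

Start from $b_0$, and restart with $b$ doubled whenever the epoch regret exceeds $3bk\Lambda$. No restart occurs by slot $T$ once $b^2k\Lambda\ge\kappa L_T$. Each epoch has regret at most $3bk\Lambda+kh\le\frac72bk\Lambda$. Summing over epochs gives $R_T\le14\sqrt{\kappa k\Lambda L_T}+7k\Lambda b_0$. ∎

Taking $\ell\equiv0$, and recalling that regret $O(\sqrt T)$ is always achievable [4], gives a dichotomy.

**Corollary 2.** *Suppose that a finite automaton specifies the admissible sequences of requests and predictions. The minimax regret is $\Theta(\sqrt T)$ if some fair flow has $\nu[y^2]>0$, and is bounded above otherwise.*

For $k=1$, this classifies all finite-state constraints in prediction with expert advice with bounded integer gains.

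As an example, suppose that there is one request per slot and that the predictor sometimes announces it correctly, remaining silent otherwise. Suppose also that at least one of any $m$ consecutive requests for the same file is announced. An automaton enforces this by counting each file's requests since its last announcement.

Every cycle that requests file $i$ must announce it. Fairness at that announcement forces $v_i=v_i'=1$, so $y=0$ on the support of every fair flow. The regret is thus bounded for each fixed $m$, even if only a fraction $1/m$ of the requests is predicted.

### 5.4. Comparison with the Regret Bound of OBC

Consider the numerical predictions of Section 4.2, and let $\boldsymbol\delta_t=\mathbf r_t-\tilde{\mathbf r}_t$. The error autocorrelation matrix is
$$\Gamma_T(a,b)=\sum_{t=1}^T\langle\boldsymbol\delta_{t-a},\boldsymbol\delta_{t-b}\rangle,\qquad 0\le a,b<\tau .$$
The bound of OBC in [1] is $2\sqrt{2k\,\Gamma_T(0,0)}$.

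**Theorem 5.4.** *(i) With predictions available $\tau-1$ slots ahead, POC with lag features satisfies, on every sequence,*
$$R_T\le36\sqrt{k\,\lambda_{\min}(\Gamma_T)}+2160\,k\Lambda h^2\tau^2 .$$

*(ii) Fix a symmetric $\tau\times\tau$ matrix $\Sigma$ with $0<\lambda_{\min}(\Sigma)\le kh^2/2$. As $T\to\infty$, every policy has regret at least*
$$(1-o(1))\sqrt{kT\lambda_{\min}(\Sigma)/(2\pi)}$$
*on some sequence with $\Gamma_T\preceq T\Sigma$.*

*Proof.* (i) Let $\boldsymbol\alpha$ be a unit eigenvector for the smallest eigenvalue. Define
$$\varepsilon_{t,i}=2\Big(\sum_a\alpha_a\delta_{t-a,i}\Big)^2,\qquad \rho_n=\sum_{b-a=n}\alpha_a\alpha_b,\qquad \mathbf u^\star=4h\sqrt{2\tau}\,(\rho_n)_{|n|<\tau}.$$
Then $\mathcal E_T=2\lambda_{\min}(\Gamma_T)$. Since $|\rho_n|\le1$, we also have $\|\mathbf u^\star\|\le8h\tau$.

Fix a pair $i<j$ and omit its superscripts. Put
$$F_t=\sum_a\alpha_ay_{t-a},\qquad \tilde F_t=\sum_a\alpha_a\tilde y_{t-a},\qquad Z_{t,a}=\alpha_a^2y_t^2-2\alpha_ay_t\sum_b\alpha_b\zeta_{t,b-a}.$$
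The definitions give
$$\sum_aZ_{t,a}=y_t^2-y_t\langle\mathbf u^\star,\boldsymbol\phi_t\rangle.$$
Expanding $F_t^2$ and assigning each cross term to its later slot gives
$$\sum_aZ_{t-a,a}=F_t^2-2F_t\tilde F_t\le(F_t-\tilde F_t)^2\le\varepsilon_{t,i}+\varepsilon_{t,j}.$$

The left side of (2) is therefore at most $\sum_a\sum_{t\in I}(Z_{t,a}-Z_{t-a,a})$. For each $a$, at most $2\tau$ terms survive cancellation. Furthermore,
$$\sum_a\max_{t\le T}|Z_{t,a}|\le h^2+4h^2\|\boldsymbol\alpha\|_1^2\le5h^2\tau .$$
Thus (2) holds with $B=10h^2\tau^2$, and Theorem 5.1 applies.

(ii) Fix $0<\gamma<\lambda_{\min}(\Sigma)$, and choose $\beta\in(0,1/2)$ with $2kh^2\beta(1-\beta)=\gamma$. Take two disjoint groups of $k$ files. Independently for each slot and group, all files in the group receive $h$ requests with probability $\beta$, and none otherwise. Predict $h\beta$ for these files. All other requests and predictions are zero.

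The difference between the per-file counts of the two groups has variance $\gamma/k$. The argument of Theorem 5.2(ii) gives $\mathbb ER_T\ge(1-o(1))\sqrt{kT\gamma/(2\pi)}$.

We have $\mathbb E\Gamma_T=\gamma TI+O(1)$, and changing one slot changes each entry of $\Gamma_T$ by $O(1)$. By the bounded-differences inequality, $\Gamma_T\preceq T\Sigma$ fails with exponentially small probability. Since $|R_T|\le khT$, this event contributes $o(1)$ to the expected regret. Letting $\gamma$ approach $\lambda_{\min}(\Sigma)$ completes the proof. ∎

Whenever $\|\boldsymbol\alpha\|\ge1$,
$$\lambda_{\min}(\Gamma_T)\le\sum_{t\le T}\Big\|\sum_a\alpha_a\boldsymbol\delta_{t-a}\Big\|^2 .$$
Up to constants and the additive term, Theorem 5.4 thus contains the following guarantees simultaneously.

* The choice $\boldsymbol\alpha=(1,0,\dots,0)$ gives the bound of OBC.
* The choice $\boldsymbol\alpha=\tau^{-1/2}(1,\dots,1)$ gives the squared error obtained by merging $\tau$ slots into one batch, averaged over the $\tau$ alignments.
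* A vector with $\alpha_0=1$ corrects the predictor by a fixed linear combination of past errors, chosen in hindsight.
* A vector with an interior entry equal to one corrects it using both past and *future* errors. POC attains this bound although such a correction cannot be computed online.

There is also a spectral interpretation. Suppose that, for each $\tau$, $\Gamma_T/T$ converges to the Toeplitz matrix of a continuous power spectrum $S$. As $\tau$ grows, the smallest eigenvalue of this matrix tends to $\min_\omega S(\omega)$ [19]. The bound of OBC depends on the mean of $S$, and with long batches on $S(0)$. For POC, it is enough that the errors are weak at one frequency, which need not be known.

### 5.5. The Cost of Batching

Take two disjoint groups of $k$ files. In each slot, let a fair coin select the group whose files receive $h$ requests each. Over $n=khT$ requests, the argument of Theorem 5.2(ii) gives regret $\Omega(\sqrt{khn})$. This exceeds the regret of per-request updates by a factor $\sqrt h$.

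We show that a small random delay removes this factor. In slot $t$, an adversary issues $\mathbf a_t\in\{0,\dots,h\}^N$, possibly as a function of the past. Each issued request independently arrives in slot $t$ or $t+1$ with equal probability. The policy sees only arrivals. Let $n$ be the expected number of requests issued by slot $T$.

**Theorem 5.5.** *In this model, POC with a scalar feature, multiplicity bound $2h$ and no predictions satisfies*
$$\mathbb ER_T\le63\sqrt{kn}+3456\,k\Lambda h^2 .$$

*Proof.* For each file, start from $s_{0,i}=0$ and put $s^+_{t,i}=s_{t-1,i}+(-1)^tr_{t,i}$. Let $s_{t,i}$ be the projection of $s^+_{t,i}$ onto $[-2h,2h]$, and let $\eta_{t,i}=|s^+_{t,i}-s_{t,i}|$.

For a pair $i<j$, write $S_t=s_{t,i}-s_{t,j}$ and $S_t^+=s^+_{t,i}-s^+_{t,j}$. Use the feature $\phi_t^{ij}=(-1)^{t+1}S_{t-1}/(4h)$. Since $|S_t|\le4h$ and $|S_t^+|\le8h$,
$$(y_t^{ij})^2-8h\,y_t^{ij}\phi_t^{ij}=(S_t^+)^2-S_{t-1}^2\le S_t^2-S_{t-1}^2+12h(\eta_{t,i}+\eta_{t,j}).$$
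This gives a certificate with $u^\star=8h$, $B=16h^2$ and $\varepsilon_{t,i}=12h\eta_{t,i}$.

To bound the charges, fix a file and omit its index. Let $J_t\le h$ be the number of its requests issued in slot $t$ and delayed, with $J_0=0$. Then $r_t=a_t-J_t+J_{t-1}$. Define
$$M_t=s_t-(-1)^tJ_t,\qquad M_t^+=s_t^+-(-1)^tJ_t.$$
It follows that $M_t^+=M_{t-1}+(-1)^t(a_t-2J_t)$. Given the past and $a_t$, the last term has mean zero and variance $a_t$.

If $\eta_t>0$, then $|s_t|=2h$, so $|M_t|\ge h$ and $|M_t^+|=|M_t|+\eta_t$. In all cases, $(M_t^+)^2\ge M_t^2+2h\eta_t$. Therefore
$$\mathbb EM_t^2+2h\,\mathbb E\eta_t\le\mathbb EM_{t-1}^2+\mathbb Ea_t .$$
Summing over slots and files gives $\mathbb E\,\mathcal E_T\le6n$. Theorem 5.1 and Jensen's inequality prove the claim. ∎

Prediction accuracy does not explain this improvement. Apply the delays to the coin-tossing example, and fix any way of merging slots into batches. Each slot contributes variance at least $h^2/16$ to the batch count of each of the $2k$ files, independently of the past. Every predictor based on the past then has expected squared error at least $hn/8$. Evaluated at this error, the bound of OBC remains of order $\sqrt{khn}$ or larger.

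## 6. Conclusions

We characterized the finite-state error measures that support optimistic caching guarantees. A measure does so exactly when it charges for fluctuations between choices that remain equally good in expectation. For per-file measures, two files determine the optimal coefficient within a factor of 64, and one policy attains all these guarantees. The same policy design gives a bound in terms of the smallest eigenvalue of the error autocorrelation matrix, and removes the leading cost of batching under independent, equiprobable one-slot delays.

Several questions remain open. Our additive terms can be large, particularly with universal features, and we have not evaluated the policies experimentally. For joint measures, the upper and lower coefficients differ by a factor of order $\sqrt{k\Lambda}$. Finally, our characterization concerns bounds in the total error, and does not cover sums of per-file square roots such as the per-coordinate bound in [1].
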